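# Sharp Probabilistic Bounds on the Smallest Eigenvalue and Condition Number of Large Matrices with a Regular Spectral Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well $k$ matrix-vector products determine the smallest eigenvalue of an $n\times n$ symmetric positive definite matrix of norm one. We assume that, at the lower end of the spectrum, the eigenvalue counting function follows a power law with known exponent $\beta\ge 1/2$ and smoothness $\gamma$. We give an extrapolation of Lanczos data that improves on the $k^{-2}$ error bound of the smallest Ritz value. For $n\ge Ck^{2\beta+7}$ we prove that no adaptive randomized algorithm has a worst-case error smaller by more than a constant factor. For spectra of Chebyshev type the optimal error in this range has order $k^{-2-2\gamma}+k^{-3/2}n^{-1/2}$. One long Lanczos run is optimal for $\beta\le3/2$, whereas for $\beta>3/2$ many short runs can be better by a power of $k$. Corresponding bounds follow for the condition number.

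## 1 Introduction

Let $A$ be a symmetric positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, available only through products $Av$. Kuczyński and Woźniakowski [9], building on [8], proved that $k$ Lanczos steps with a random start approximate $\lambda_n$ with error $O(\lambda_1k^{-2}\ln^2n)$. Their bounds give a constant-factor estimate of $\operatorname{cond}A\le M$ after $O(\sqrt M\ln n)$ steps. For a matrix whose eigenvalues are shifted Chebyshev zeros they observed errors of order $k^{-2}$. Urschel [14] later showed that the dependence on $n$ cannot be removed in general, and that it disappears under regularity assumptions on the spectrum.

We ask how far these bounds can be improved for regular spectra such as those tested in [9], if any use may be made of the $k$ products. Let $\lambda_1=1$. Suppose that the number of eigenvalues within distance $t$ of $\lambda_n$ is
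$$nt^\beta p(t)+O(1+nt^{\beta+\gamma}),$$
where $\beta\ge1/2$ and $\gamma>0$ are known and $p$ is an unknown polynomial. The constants in this assumption are fixed and sufficiently large. For $n\ge Ck^{2\beta+7}$ we show that the smallest error that can be guaranteed with probability $2/3$ has order
$$k^{-2-2\gamma}+\begin{cases}k^{\beta-2}\,n^{-1/2},&\beta\le3/2,\\[2pt] (nk)^{-(2+2\gamma)/(2\beta+4\gamma+1)},&\beta>3/2.\end{cases}\tag{1}$$

Section 2 proves the upper bound, which holds in the wider range $n\ge k^{2\beta}$. Section 3 proves the lower bound, which is our main result. Section 4 treats the condition number, and Section 5 applies the results to test matrices of [9].

Lower bounds for adaptive eigenvalue and eigenvector algorithms were obtained in [2] and [13] from random matrix ensembles. Closest to our method is the reduction of adaptive algorithms to block Krylov algorithms by Chewi et al. [3]. Reductions of this kind are combined with moment matching in [3], [4] and [11], and we obtain the first term of (1) in that way.

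The second term needs more. The reduction grants an algorithm about $k$ runs of length about $k$, which can lower the statistical error by a factor $\sqrt k$. We keep track of the true cost by showing that an algorithm sees only matrix polynomials all of whose minors have degree at most $2k$. We then prove inequalities for the traces of such polynomials.

Estimating spectral edges from Lanczos coefficients is an established practice in solid state physics [1]. Our class of spectra is modelled on Hall's treatment of the endpoint of a probability distribution [6]. We know of no earlier matching bounds for this problem in terms of matrix-vector products.

## 2 An extrapolated Lanczos algorithm for the smallest eigenvalue

Fix $\beta\ge1/2$, $\gamma>0$ and $L\ge1$. The letters $c$ and $C$ denote positive constants that depend only on these parameters and may change from line to line. Put
$$N(t)=\#\{i:\lambda_i\le\lambda_n+t\}.$$
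Let $\mathcal R_n$ be the class of $n\times n$ symmetric positive definite matrices with $\lambda_1=1$ such that
$$|N(t)-nt^\beta p(t)|\le L(1+nt^{\beta+\gamma}),\qquad 0\le t\le1,\tag{2}$$
for some polynomial $p$ of degree less than $\gamma$, with coefficients in $[-L,L]$ and $p(0)\ge1/L$.

An algorithm makes at most $k$ adaptively chosen products with $A$ and returns a number $\tilde\lambda$. It may use randomness and arbitrary measurable operations in exact arithmetic. Let $e^*(k,n)$ be the infimum of the numbers $e$ for which some algorithm achieves $|\tilde\lambda-\lambda_n|\le e$ with probability at least $2/3$ on every $A\in\mathcal R_n$. Define
$$\varepsilon(k,n)=\min_{1\le\ell\le k}\left(\ell^{-2-2\gamma}+\frac{\ell^{\beta-3/2}}{\sqrt{nk}}\right).\tag{3}$$
This quantity has the order (1).

**Theorem 1** *If $n\ge k^{2\beta}$, then $e^*(k,n)\le C\varepsilon(k,n)$. The bound is attained using Krylov spaces of independent Gaussian vectors. For $\beta\le3/2$ one vector suffices.*

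**Proof:** Let $\ell$ be an even integer, and put $\nu=n\ell^{-2\beta}$ and $t_i=\lambda_i-\lambda_n$. Assume for now that $\ell$ and $\nu$ exceed a large constant.

*The polynomial.* Let $m=\lceil\gamma\rceil$ and fix an integer $s\ge\beta+3m+5$. With $T_\ell$ the Chebyshev polynomial of the first kind, define
$$J(t)=\left(\frac{1-T_\ell(1-2t)}{2\ell^2t}\right)^s,\qquad \phi(t)=\ell^2\int_t^1J,\qquad \psi=\prod_{j=0}^{m-1}\Big(t\frac d{dt}+\beta+j\Big)\phi .$$
Then $\deg\psi\le s\ell$, $J\ge0$ on $[0,1]$, and $J\ge c$ on $[0,\ell^{-2}]$.

Put $u(t)=1+\ell^2|t|$. On $[-\ell^{-2},1+\ell^{-2}]$ the fraction defining $J$ has modulus at most $C/u$. By Markov's inequality its $j$-th derivative is $O(\ell^{2j})$. Hence $|\phi^{(j)}|\le C\ell^{2j}u^{j+1-s}$ for $j\le m+2$. Since $\psi^{(j)}$ is a linear combination of $t^i\phi^{(i+j)}$, $0\le i\le m$, on the same interval we have
$$|\psi^{(j)}|\le C\ell^{2j}u^{-\beta-m-2},\qquad j=0,1,2.\tag{4}$$

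The polynomial $\phi$ has a zero of order at least $s+1$ at $1$. If $f(1)=0$ and $\sigma>0$, then $\int_0^1(tf')t^{\sigma-1}dt=-\sigma\int_0^1ft^{\sigma-1}dt$. Therefore
$$\int_0^1\psi\,t^{\beta+j-1}dt=0\quad(0\le j<m),\qquad \int_0^1\psi'\,t^{\beta-1}dt=-m!\,\ell^2\int_0^1J\,t^{\beta-1}dt\le-c\ell^{2-2\beta}.$$
For $f(1)=0$ we also have $\sum_if(t_i)=-\int_0^1f'N\,dt$. Inserting (2) and using (4) gives
$$\Big|\sum_i\psi(t_i)\Big|\le C(1+\nu\ell^{-2\gamma}),\qquad \sum_i\psi'(t_i)\le-c\ell^2\nu.\tag{5}$$
In the second sum, the terms other than that of $p(0)$ have relative size $O(\ell^{-2}+\ell^{-2\gamma}+\nu^{-1})$. Condition (2) also gives
$$\sum_iu(t_i)^{-\beta-1}\le C\nu,\qquad N(\ell^{-2})\ge c\nu.\tag{6}$$

*A first approximation.* Let $b$ be a standard Gaussian vector, with coordinates $b_i$ in an eigenbasis of $A$. After $s\ell$ Lanczos steps the Krylov space contains $J(A-\lambda_nI)b$. So the smallest Ritz value $\xi$ satisfies
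$$0\le\xi-\lambda_n\le\frac{\sum t_iJ(t_i)^2b_i^2}{\sum J(t_i)^2b_i^2}.$$
By (6), the numerator has mean at most $C\nu\ell^{-2}$. The denominator is at least a constant times a chi-square variable with at least $c\nu$ degrees of freedom. Thus $\xi-\lambda_n\le C\ell^{-2}$ with probability at least $0.9$, a bound of the type found in [14].

*The correction.* Take $r$ independent standard Gaussian vectors $b^{(j)}$ and form the polynomial
$$G(z)=\frac1r\sum_{j=1}^r\big(\psi(A-zI)b^{(j)},b^{(j)}\big)=\sum_i\omega_i\,\psi(\lambda_i-z).$$
This takes at most $rs\ell$ products, for instance by Lanczos quadrature [5]. The $\omega_i$ are independent, nonnegative, with mean $1$ and variance $2/r$. By (4)–(6) and the inequalities of Chebyshev and Markov, with probability at least $0.9$,
$$|G(\lambda_n)|\le C\big(1+\nu\ell^{-2\gamma}+\sqrt{\nu/r}\big),\qquad G'(\lambda_n)\ge c\ell^2\nu,\qquad \max_{|z-\lambda_n|\le\ell^{-2}}|G''(z)|\le C\ell^4\nu .$$
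On this event $G'(z)\ge c\ell^2\nu$ whenever $|z-\lambda_n|\le c_0\ell^{-2}$, for a suitable constant $c_0$.

Compute $\xi$ from $b^{(1)}$, with $\ell$ replaced by a large constant multiple of $\ell$. Then $\lambda_n\in[\xi-c_0\ell^{-2},\xi]$ with probability at least $0.9$. Let $\tilde\lambda$ minimize $|G|$ on this interval. With probability at least $0.8$,
$$|\tilde\lambda-\lambda_n|\le\frac{2|G(\lambda_n)|}{c\ell^2\nu}\le C\ell^{-2}\big(\ell^{-2\gamma}+\nu^{-1}+(r\nu)^{-1/2}\big).\tag{7}$$

*The parameters.* Let $\ell_0$ attain the minimum in (3). Let $\ell$ be the largest even integer not exceeding $c_1\ell_0$, with $c_1$ small. If $\ell$ is below the constant required above, the theorem is trivial because $e^*\le1$. Otherwise put $r=\lfloor k/(2s\ell)\rfloor$.

For small $c_1$ the total cost is at most $k$. Since $n\ge k^{2\beta}$, the value of $\nu$ is large in both stages. Moreover $r\le k/\ell\le(k/\ell)^{2\beta}\le\nu$, so (7) is at most $C\varepsilon(k,n)$. For $\beta\le3/2$ we have $\ell_0=k$, and $r=1$ gives the same order. $\square$

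The number $\nu$ is, up to constants, the number of eigenvalues within distance $\ell^{-2}$ of $\lambda_n$. Apart from the smoothness term, one run therefore improves the bound $\ell^{-2}$ by the square root of this number.

## 3 Lower bounds for arbitrary algorithms

**Theorem 2** *There is $L_0=L_0(\beta,\gamma)$ such that, for $L\ge L_0$ and $n\ge Ck^{2\beta+7}$,*
$$e^*(k,n)\ge c\,\varepsilon(k,n).$$

The proof uses five lemmas. The first three reduce the problem to a Gaussian one, and the last two bound the information available in it.

We work with the probability measure
$$d\mu=c_\beta\,x^{\beta-1}(1-x)^{-1/2}dx=c_\beta\sin^{2\beta-1}(\theta/2)\,d\theta,\qquad x=\sin^2(\theta/2),\quad 0\le\theta\le\pi.$$
For polynomials $f$ of degree at most $4k$ and for $|h|\le k^{-2}$,
$$\max_{[0,1]}|f|\le Ck^{2\beta}\int|f|\,d\mu,\tag{8}$$
$$\int|f(x+h(1-x))-f(x)|\,d\mu\le C|h|k^2\int|f|\,d\mu.\tag{9}$$
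Indeed, by Bernstein's inequality $|f|$ is at least half its maximum on a $\theta$-interval of length $c/k$. Such an interval has measure at least $ck^{-2\beta}$, which gives (8). Inequality (9) follows from Taylor's formula and the weighted Markov inequality $\int|f'|\,d\mu\le Ck^2\int|f|\,d\mu$, valid for every Jacobi weight [10].

Let $\mathcal S$ be the space of symmetric $k\times k$ matrices whose entries are real polynomials of degree at most $2k$. Its dimension is at most $3k^3$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and put
$$\|F\|^2=\int|F(x)|^2d\mu.$$
Call $F\in\mathcal S$ *admissible* if all its minors, of every order, have degree at most $2k$.

For $\Lambda=\operatorname{diag}(\lambda_i)$ and independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^k$, define a random linear functional on $\mathcal S$ by
$$X(F)=\sum_{i=1}^ng_i^TF(\lambda_i)g_i .$$
Below, $U$ is a Haar distributed orthogonal matrix. The simulation in the next lemma follows the idea of [3]. What we add is admissibility.

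**Lemma 1** *Let $n\ge2k$. For every algorithm with $k$ products there is a randomized procedure, not depending on $\Lambda$, that adaptively asks for values of $X$ and whose output has the law of the algorithm's output on $U\Lambda U^T$. Whatever answers it receives, every linear combination of its questions is admissible.*

**Proof:** For a vector $q$ of $k$ polynomials, let $\hat q\in\mathbb R^n$ have entries $g_i^Tq(\lambda_i)$. Then
$$\Lambda\hat q=\widehat{xq},\qquad(\hat q,\hat w)=X\big((qw^T+wq^T)/2\big),$$
and $\hat e_1,\dots,\hat e_k$ are independent standard Gaussian vectors.

Given its restriction to a subspace, $U$ is a Haar isometry between the orthogonal complements of that subspace and of its image. So $U$ can be drawn gradually. The procedure keeps a space $\mathcal P$ of polynomial vectors, initially zero, and knows $U\hat q$ for all $q\in\mathcal P$.

Let $v$ be the $j$-th query. If $v$ has a nonzero component orthogonal to $U\hat{\mathcal P}$, the preimage of this component has a uniform direction in $\hat{\mathcal P}^\perp$. Take for it the direction of the projection of $\hat e_j$, which has not been used yet, and add $e_j$ to $\mathcal P$.

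Now $v=U\hat q_j$ with $q_j\in\mathcal P$, and the answer is $U\widehat{xq_j}$. The component of $\widehat{xq_j}$ orthogonal to $\hat{\mathcal P}$ is mapped to a vector of the same length, in a uniform direction orthogonal to $U\hat{\mathcal P}$. The procedure draws this direction and adds $xq_j$ to $\mathcal P$. Both steps need only inner products within the enlarged space. If the answers are not a possible system of inner products, the procedure stops.

Let $Q_j(x)$ have columns $e_1,\dots,e_k,xq_1,\dots,xq_j$. The vector $q_j$ is a constant linear combination of the columns of $Q_{j-1}$. Hence a minor of $Q_j$ that uses the last column is $x$ times a linear combination of minors of $Q_{j-1}$. By induction, all minors of $Q_j$ have degree at most $j$. Every combination of questions equals $Q_kBQ_k^T$ with $B$ constant and symmetric. It is admissible by the Cauchy–Binet formula. $\square$

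The next lemma uses the standard Stein–Malliavin method [12]. We include the proof because the dependence on dimension matters.

**Lemma 2** *Let $g$ be a standard Gaussian vector. Let $B_1,\dots,B_d$ be symmetric matrices with $2\operatorname{tr}B_aB_b=\delta_{ab}$ and $\sum_aB_a^2\preceq\eta^2I$. Then the vector with entries $Y_a=g^TB_ag-\operatorname{tr}B_a$ is within total variation distance $Cd\eta$ of a standard Gaussian vector $Z\in\mathbb R^d$.*

**Proof:** Assume $d\eta\le1$. Let $D_a$ denote differentiation along the vector field $B_ag$. Gaussian integration by parts gives $\mathbb E D_a\varphi=\mathbb E Y_a\varphi$. Put $\Gamma_{ab}=D_aY_b=2(B_ag,B_bg)$. Then $\mathbb E\Gamma=I$ and
$$\mathbb E|\Gamma-I|^2\le8\sum_{a,b}|B_aB_b|^2\le4d\eta^2.$$

Let $\omega\in[0,1]$ be a fixed smooth function of $|\Gamma-I|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. Then $\mathbb E(1-\omega)\le64d\eta^2$. On the support of $\omega$,
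$$\sum_{b,j}(B_bB_ag,B_jg)^2\le\sum_b|B_bB_ag|^2\le\eta^2.$$
Thus $|D_a\Gamma|\le4\eta$ there, and $D_a(\omega\Gamma^{-1})$ has operator norm at most $C\eta$. Define
$$W=\omega\Gamma^{-1}Y-\sum_aD_a(\omega\Gamma^{-1})e_a.$$
Integration by parts gives $\mathbb E[\omega\nabla\varphi(Y)]=\mathbb E[W\varphi(Y)]$. Since $\mathbb E|Y|^2=d$, we also have $\mathbb E|W-\omega Y|\le Cd\eta$.

For continuous $f$ with values in $[0,1]$, let $f_t(y)=\mathbb Ef(\sqrt t\,y+\sqrt{1-t}\,Z)$. Then $|\nabla f_t|\le\sqrt{t/(1-t)}$ and $2t\,\partial_tf_t=y\cdot\nabla f_t-\operatorname{div}\nabla f_t$. Hence
$$\Big|\frac d{dt}\mathbb E[\omega f_t(Y)]\Big|=\frac{|\mathbb E[(\omega Y-W)\cdot\nabla f_t(Y)]|}{2t}\le\frac{Cd\eta}{\sqrt{t(1-t)}}.$$
Integrate over $(0,1)$ and use the bound on $\mathbb E(1-\omega)$. $\square$

We say that a spectrum in $[0,1]$ *follows* a probability measure $\mu'$ on $[0,1]$ if $|\#\{i:\lambda_i\le x\}-n\mu'[0,x]|\le1$ for all $x$.

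**Lemma 3** *Let $\Lambda_0$ and $\Lambda_1$ follow $\mu_0=\mu$ and $\mu_1$. Suppose that, for a sufficiently small constant $\delta$,*

*(a) $\ |\int f\,d(\mu_1-\mu)|\le\delta k^{-3/2}\int|f|\,d\mu$ for all polynomials $f$ of degree at most $4k$,*

*(b) $\ |\int\operatorname{tr}F\,d(\mu_1-\mu)|\le\delta n^{-1/2}\|F\|$ for all admissible $F$.*

*If $n\ge Ck^{2\beta+7}$, then the outputs of any algorithm with $k$ products on $U\Lambda_0U^T$ and on $U\Lambda_1U^T$ are within total variation distance $1/4$.*

**Proof:** For $\Lambda_j$ and $\deg f\le4k$, integration by parts gives
$$\Big|\sum_if(\lambda_i)-n\int f\,d\mu_j\Big|\le\int_0^1|f'|\,dx\le8k\max_{[0,1]}|f|.$$
Apply this to $|F|^2$ and to $\operatorname{tr}F$. By (8), (a) and $|\operatorname{tr}F|\le\sqrt k\,|F|$, every $F\in\mathcal S$ satisfies
$$\operatorname{Var}X(F)=2\sum_i|F(\lambda_i)|^2=2n\|F\|^2\big(1+O(\delta k^{-3/2}+k^{2\beta+1}/n)\big),\tag{10}$$
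$$\mathbb EX(F)=n\int\operatorname{tr}F\,d\mu_j+O(k^{\beta+3/2}\|F\|).\tag{11}$$

Let $f_0,\dots,f_{2k}$ be the orthonormal polynomials for the counting measure of the spectrum. By (8) and (10), $\sum_af_a(x)^2\le Ck^{2\beta}/n$ on $[0,1]$. Let $E_b$ run through an orthonormal basis of the symmetric $k\times k$ matrices, so that $\sum_bE_b^2=\frac{k+1}2I$.

Apply Lemma 2 to the block diagonal matrices with blocks $f_a(\lambda_i)E_b/\sqrt2$, $i=1,\dots,n$. Here $d\le3k^3$ and $\eta^2\le Ck^{2\beta+1}/n$. So $X$ is within distance $C(k^{2\beta+7}/n)^{1/2}$ of the Gaussian functional with the same mean and covariance.

A small relative change $\tau$ in the covariance changes a $d$-dimensional Gaussian law by $O(\tau\sqrt d)$. By (10) and (11), $X$ is therefore within distance $C\delta+C(k^{2\beta+7}/n)^{1/2}$ of
$$X_j(F)=n\int\operatorname{tr}F\,d\mu_j+\sqrt{2n}\,Z(F),$$
where $Z$ is the standard Gaussian functional on $(\mathcal S,\|\cdot\|)$.

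Run the procedure of Lemma 1 on $X_0$ and on $X_1$, orthonormalizing its questions as they arrive. Given the past, each answer is Gaussian with variance $2n$. The squared differences of the means add up to the squared norm of $\mathbb EX_1-\mathbb EX_0$ on the span of the questions. By (b) this is at most $n\delta^2$. The chain rule bounds the relative entropy of the two transcripts by $\delta^2/4$. Pinsker's inequality completes the proof. $\square$

For admissible $F$ write
$$T(\theta)=\operatorname{tr}F(\sin^2(\theta/2)),\qquad R(\theta)=|F(\sin^2(\theta/2))|^2.$$
From now on, integrals in $\theta$ are over $[-\pi,\pi]$.

**Lemma 4** *Let $0<y\le1$. Let $H$ be a $2\pi$-periodic Lipschitz function with $|H(\theta)|\le y^2/(y^2+\theta^2)$ on $[-\pi,\pi]$. Then, for admissible $F$,*
$$\Big(\int HT'\,d\theta\Big)^2\le Cky\int\big(|H'|+y\theta^{-2}\mathbf 1_{|\theta|\ge y}\big)R\,d\theta.$$

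**Proof:** For $z>0$ let $D(\theta)=\det(I+izF)$. If $\sigma_j$ are the eigenvalues of $F$, then $\arg D=\sum_j\arctan(z\sigma_j)$ is a smooth periodic branch of the argument, and
$$0\le\ln|D|\le z^2R/2,\qquad|zT-\arg D|\le z^2R/2.\tag{12}$$

Admissibility shows that $D$ has degree $m\le2k$ in $x$. So $D$ is a constant times $e^{-im\theta}\prod_{j=1}^{2m}(e^{i\theta}-\zeta_j)$, with no $\zeta_j$ on the unit circle. Put $P_\zeta(\theta)=(1-|\zeta|^2)/|e^{i\theta}-\zeta|^2$. Differentiation gives
$$(\arg D)'=\tfrac12\sum_jP_{\zeta_j}.$$

Let $\rho=1-y$ and
$$K(\theta)=2\sum_{j\ge1}j\rho^j\cos j\theta=2\rho\,\frac{(1+\rho^2)\cos\theta-2\rho}{|1-\rho e^{i\theta}|^4}.$$
Then $K\ge0$ for $|\theta|\le y$, $\ |K|\le C\theta^{-2}$, and $P_\rho\ge y/(y^2+\theta^2)$. For $|\zeta|<1$, comparison of Fourier series gives
$$\int P_\rho|P_\zeta|\,d\theta=2\pi-2\int K\ln|e^{i\theta}-\zeta|\,d\theta.$$
Since $\int K\,d\theta=0$, neither side changes when $\zeta$ is replaced by $1/\bar\zeta$. So the identity also holds for $|\zeta|>1$. Summing over the zeros and using (12),
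$$\int P_\rho|(\arg D)'|\,d\theta\le4\pi k-\int K\ln|D|\,d\theta\le4\pi k+Cz^2\int_{|\theta|\ge y}\theta^{-2}R\,d\theta.$$

Now write $zT=\arg D+(zT-\arg D)$ and integrate the second part by parts. As $|H|\le yP_\rho$,
$$z\Big|\int HT'\,d\theta\Big|\le4\pi ky+Cz^2\int\big(|H'|+y\theta^{-2}\mathbf 1_{|\theta|\ge y}\big)R\,d\theta.$$
Divide by $z$ and minimize over $z$. $\square$

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(\ell^2x)$, and define
$$S=k^{2-\beta}\quad(\beta\le3/2,\ \ell=1),\qquad S=k^{1/2}\ell^{3/2-\beta}\quad(\beta>3/2,\ 1\le\ell\le k).$$

**Lemma 5** *For admissible $F$,*
$$\Big|\int\chi(x)(1-x)\operatorname{tr}F'(x)\,d\mu\Big|\le CS\|F\|.$$

**Proof:** The integral equals $\frac12c_\beta\int VT'\,d\theta$, where $V$ is the odd function equal to $\chi\cos(\theta/2)\sin^{2\beta-2}(\theta/2)$ on $(0,\pi]$. It vanishes at $\pm\pi$ and for $|\theta|\ge5/\ell$, and $|V|+|\theta V'|\le C|\theta|^{2\beta-2}$.

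Assume first that $\beta\ne3/2$. A smooth dyadic partition of unity gives $V=V_*+\sum_yV_y$. Here $V_*$ is supported in $|\theta|\le8/k$, and $V_y$ in $4y\le|\theta|\le16y$. The index $y$ runs through the numbers $2^j/k\le\min(1,2/\ell)$, $j\ge0$.

Apply Lemma 4 to $H=cy^{2-2\beta}V_y$. The weight on its right-hand side is at most $Cy^{-2\beta}|\theta|^{2\beta-1}$. Hence
$$\Big|\int V_yT'\,d\theta\Big|\le C\sqrt k\,y^{\beta-3/2}\|F\|.\tag{13}$$

For $V_*$, let $\Phi(\theta)=(2\pi)^{-1}\sum_j\chi_0(|j|/(2k))e^{ij\theta}$. Then $\Phi*T=T$. Poisson summation gives $|\Phi^{(j)}(\theta)|\le Ck^{j+1}/(1+k^2\theta^2)$ on $[-\pi,\pi]$ for $j=1,2$. For $|\theta_0|\le8/k$, apply Lemma 4 with $y=1/k$ and $H(\theta)=ck^{-2}\Phi'(\theta_0-\theta)$. Together with (8), this yields
$$|T''(\theta_0)|\le Ck^2\max\sqrt R\le Ck^{2+\beta}\|F\|.$$
Since $T'(0)=0$, we obtain $|\int V_*T'\,d\theta|\le Ck^{2-\beta}\|F\|$. This is the bound (13) for $y=1/k$. Summing the geometric series proves the lemma in this case.

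Assume now that $\beta=3/2$, where that sum would lose a logarithm. Write $F=\sum_jF_je^{ij\theta}$ with $F_{-j}=F_j$. Here $V=\frac12\sin\theta$, so
$$\int VT'\,d\theta=-\pi\operatorname{tr}F_1,\qquad\|F\|^2=c\sum_j|F_j-F_{j+1}|^2.$$

We use a theorem from realization theory [7]. At a pole of a rational matrix, the rank of the block Hankel matrix formed from the principal part equals the largest order of that pole among the minors. Apply it to $\sum_jF_jz^j$ at infinity. The column space $\mathcal K$ of $(F_{a+b+1})_{a,b\ge0}$ then has dimension at most $2k$.

The space $\mathcal K$ consists of finitely supported sequences $v=(v_0,v_1,\dots)$ in $\mathbb R^k$. The backward shift $B$ maps $\mathcal K$ into itself and is nilpotent there. Moreover,
$$\Big|\sum_jv_j\Big|^2=2\big((I-B)^{-1}v,v\big)-|v|^2.$$
Sum this over an orthonormal basis of $\mathcal K$. Since $(I-B)^{-1}$ has trace $\dim\mathcal K$ on $\mathcal K$, the map $v\mapsto\sum_jv_j$ has Frobenius norm $\sqrt{\dim\mathcal K}$.

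The $k$ columns of the sequence $(F_{j+1}-F_{j+2})_{j\ge0}$ lie in $\mathcal K$, and this sequence sums to $F_1$. The Cauchy–Schwarz inequality gives $|\operatorname{tr}F_1|\le C\sqrt k\,\|F\|$. $\square$

**Proof of Theorem 2:** For each term of (1) we construct a probability measure $\mu_1$ with support $[\Delta,1]$ and no atoms, where $\Delta\le1/4$. It will satisfy (a) and (b) of Lemma 3, and
$$\mu_1[\Delta,\Delta+t]=\mu\big[0,t/(1-\Delta)\big]+O(t^{\beta+\gamma}),\qquad0\le t\le1/4.\tag{14}$$

*The first term.* Let $\Delta=ck^{-2-2\gamma}$. By (8), at most half of $\int|f|\,d\mu$ comes from $x\le ck^{-2}$ when $\deg f\le4k$. So by (9),
$$\Big|\int\Big[f\Big(\frac{x-\Delta}{1-\Delta}\Big)-f(x)\Big]d\mu\Big|\le C\Delta k^2\int|f|\,d\mu\le\frac12\int|f|\,x^\gamma d\mu.$$
By the Hahn–Banach theorem, the integral on the left equals $\int fh\,d\mu$ for a fixed function $h$ with $|h(x)|\le x^\gamma/2$. Let $\mu_1$ be the image of $(1+h)\mu$ under $x\mapsto\Delta+(1-\Delta)x$. Its moments of orders $0,\dots,4k$ agree with those of $\mu$, so (a) and (b) hold. The bound on $h$ gives (14).

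*The second term.* Let $\Delta=c/(S\sqrt n)$. For $\beta>3/2$ take
$$\ell=\min\big\{k,(nk)^{1/(2\beta+4\gamma+1)}\big\}.$$
In all cases $\Delta\le\ell^{-2-2\gamma}/4$ and $\Delta k^2\le ck^\beta/\sqrt n\le ck^{-7/2}$.

Let $\mu_1$ be $(1-\chi)\mu$ plus the image of $\chi\mu$ under $x\mapsto\Delta+(1-\Delta)x$. Condition (a) follows from (9). If $F$ is admissible, so is $F_{[s]}(x)=F(s+(1-s)x)$. By (9), $\|F_{[s]}\|\le C\|F\|$ for $0\le s\le\Delta$. Lemma 5 gives
$$\Big|\int\operatorname{tr}F\,d(\mu_1-\mu)\Big|=\Big|\int_0^\Delta\frac{ds}{1-s}\int\chi(x)(1-x)\operatorname{tr}F_{[s]}'\,d\mu\Big|\le C\Delta S\|F\|,$$
which is (b).

The error term in (14) is the integral of $1-\chi$ over $[t/(1-\Delta),t+\Delta]$ with respect to $\mu$. It vanishes unless $t\ge\frac34\ell^{-2}$. For such $t$ it is at most $C\Delta t^{\beta-1}\le Ct^{\beta+\gamma}$.

*Conclusion.* For either construction, let $\Lambda_j$ consist of the quantiles of $\mu_j$ at levels $i/(n-1)$, $0\le i\le n-1$. This spectrum follows $\mu_j$. For any $a\in(0,1/2]$ put
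$$A_j=aI+(1-a)U\Lambda_jU^T,\qquad j=0,1.\tag{15}$$
The function $x^{-\beta}\mu[0,x]$ is analytic and positive on $[0,1/2]$. By (14) and Taylor's formula, both matrices satisfy (2) for $t\le1/8$ once $L\ge L_0$. For $t>1/8$, (2) holds automatically if $L_0$ is large. Thus $A_0,A_1\in\mathcal R_n$.

Their smallest eigenvalues differ by at least $\Delta/2$. An algorithm with error below $\Delta/4$ would therefore have outputs on $A_0$ and $A_1$ at total variation distance at least $1/3$. Products with $A_j$ and with $U\Lambda_jU^T$ determine each other, so this contradicts Lemma 3. The larger of the two values of $\Delta$ is at least $c\,\varepsilon(k,n)$. $\square$

## 4 Consequences for the condition number

On $\mathcal R_n$ we have $\operatorname{cond}A=1/\lambda_n$. Fix $\alpha>1$ and let the constants depend on it as well. Consider the task of producing $\kappa$ such that
$$\kappa\le\operatorname{cond}A\le\alpha\kappa$$
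with probability at least $2/3$, for each $A\in\mathcal R_n$ with $\operatorname{cond}A\le M$. Here both inequalities are probabilistic, whereas in [9] the first always holds.

**Theorem 3** *Let $L\ge L_0$.*

*(a) If $n\ge k^{2\beta}$ and $M\varepsilon(k,n)\le c$, then $k$ products suffice.*

*(b) If $n\ge Ck^{2\beta+7}$ and $M\varepsilon(k,n)\ge C$, then $k$ products do not suffice.*

**Proof:** For (a), Theorem 1 gives $|\tilde\lambda-\lambda_n|\le e$ with $e=(\alpha-1)/(2M)$. Take $\kappa=1/(\tilde\lambda+e)$. For (b), take $a=1/M$ in (15). The two condition numbers then have ratio at least $1+M\Delta/2>\alpha$, so no output is correct for both matrices. $\square$

In the range $n\ge Ck^{2\beta+7}$, the necessary and sufficient number of products thus has order
$$M^{1/(2+2\gamma)}+\begin{cases}(M^2/n)^{1/(4-2\beta)},&\beta\le3/2,\\[2pt] M^{(2\beta+4\gamma+1)/(2+2\gamma)}/n,&\beta>3/2.\end{cases}$$
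For $\beta=1/2$ this is $M^{1/(2+2\gamma)}+(M^2/n)^{1/3}$. Theorem 7 of [9], which assumes no regularity, gives order $\sqrt M\ln n$.

## 5 The test matrices

We report no new computations. Instead we apply the theorems to matrices of [9], taken in general dimension $n$ and scaled to norm about one.

The Chebyshev matrix $C_n$ has eigenvalues $\sin^2((2i-1)\pi/(4n))$, $i=1,\dots,n$. After normalization to $\lambda_1=1$,
$$N(t)=\frac{2n}\pi\arcsin\sqrt t+O(1),\qquad t\le1/2.$$
So (2) holds with $\beta=1/2$ and any $\gamma$, for $L$ independent of $n$. The same is true of the quadratic spectrum $(i/n)^2$. The uniform spectrum $i/n$ has $\beta=1$ and any $\gamma$.

For $C_n$ with $k$ fixed and $n\to\infty$, the Ritz values converge to the Gauss–Chebyshev nodes. The Lanczos error therefore tends to $\sin^2(\pi/(4k))$, which agrees with the $k^{-2}$ law observed in [9]. Theorem 1 obtains the error $O(k^{-2-2\gamma}+k^{-3/2}n^{-1/2})$ from the same run.

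Knowing the shape of the spectrum does not remove the second term. The spectrum of $C_n$ follows $\mu$ for $\beta=1/2$, and for $\ell=1$ the second construction of Section 3 is an affine map. Hence, for $n\ge Ck^8$, no algorithm with $k$ products distinguishes
$$UC_nU^T\qquad\text{from}\qquad\Delta I+(1-\Delta)UC_nU^T,\qquad\Delta=ck^{-3/2}n^{-1/2},$$
with probability $2/3$.

The savings of Section 4 concern shifted matrices, with $M$ much smaller than $n^{1/\beta}$. For $C_n$ itself $M$ has order $n^2$, and we obtain no reduction in the cost of estimating its condition number.

## 6 Final Remarks

**Remark 1**

Call an algorithm a *single run* if each query lies in the span of one starting vector and the earlier answers. By Theorems 1 and 2, a single run is optimal for $\beta\le3/2$. This fails for $\beta>3/2$.

For a single run the procedure of Lemma 1 uses only one vector $e_j$, so its questions satisfy $T^2=R$. Condition (b) of Lemma 3 is needed only for these questions. Integration by parts and the Cauchy–Schwarz inequality replace the right-hand side of (13) by $Cy^{\beta-2}\|F\|$. Thus $S$ may be replaced by $\sum_yy^{\beta-2}$.

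Let $Ck^{2\beta+7}\le n\le k^{2\beta+4\gamma}$. The second construction, with $\ell=n^{1/(2\beta+4\gamma)}$ for $\beta>2$ and $\ell=1$ otherwise, bounds the error of every single run below by
$$ck^{\beta-2}n^{-1/2}\ \ (\beta<2),\qquad \frac{c}{\sqrt n\,\ln(2k)}\ \ (\beta=2),\qquad cn^{-(1+\gamma)/(\beta+2\gamma)}\ \ (\beta>2).$$
Now let $\beta>3/2$, $\gamma>7/4$, and let $n$ have order $k^a$ with $2\beta+7<a<2\beta+4\gamma$. Then these bounds exceed $\varepsilon(k,n)$ by a positive power of $k$.

**Remark 2**

For $\beta\le3/2$ the results remain valid if $L\sqrt{nt^\beta}$ is added to the right-hand side of (2). This adds $O(\sqrt\nu)$ and $O(\ell^2\sqrt\nu)$ to the two sums in (5), which leaves (7) unchanged for $r=1$. The lower bound holds because the class has grown. By counting lattice points, the enlarged class with $\beta=1$ contains the normalized two-dimensional discrete Laplacians tested in [9].

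**Remark 3**

Condition (2) is prior information, and the algorithm does not verify it. Theorem 1 therefore does not conflict with the lower bounds of [13] and [14] for general matrices. We have not proved that Theorem 1 is optimal in the remaining range $k^{2\beta}\le n<Ck^{2\beta+7}$.

## References

[1] Beer N., D. G. Pettifor, "The Recursion Method and the Estimation of Local Densities of States", in *The Electronic Structure of Complex Systems*, Plenum, New York, 1984.

[2] Braverman M., E. Hazan, M. Simchowitz, B. Woodworth, "The Gradient Complexity of Linear Regression", COLT 2020.

[3] Chewi S., J. de Dios Pont, J. Li, C. Lu, S. Narayanan, "Query Lower Bounds for Log-Concave Sampling", J. ACM 71 (2024).

[4] Dereziński M., E. N. Epperly, R. A. Meyer, "The Matrix-Vector Complexity of $Ax=b$", arXiv:2602.04842, 2026.

[5] Golub G. H., G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

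[6] Hall P., "On Estimating the Endpoint of a Distribution", Ann. Statist. 10 (1982), 556–568.

[7] Kalman R. E., "Irreducible Realizations and the Degree of a Rational Matrix", J. Soc. Indust. Appl. Math. 13 (1965), 520–544.

[8] Kuczyński J., H. Woźniakowski, "Estimating the Largest Eigenvalue by the Power and Lanczos Algorithms with a Random Start", SIAM J. Matrix Anal. Appl. 13 (1992), 1094–1122.

[9] Kuczyński J., H. Woźniakowski, "Probabilistic Bounds on the Extremal Eigenvalues and Condition Number by the Lanczos Algorithm", Report CUCS-027-92, Columbia University, 1992.

[10] Mastroianni G., V. Totik, "Weighted Polynomial Inequalities with Doubling and $A_\infty$ Weights", Constr. Approx. 16 (2000), 37–71.

[11] Musco C., C. Musco, R. Shah, J. Urschel, N. West, "Spectral Density Estimation for Normal Matrices", arXiv:2605.31430, 2026.

[12] Nourdin I., G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

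[13] Simchowitz M., A. El Alaoui, B. Recht, "Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law", STOC 2018.

[14] Urschel J. C., "Uniform Error Estimates for the Lanczos Method", SIAM J. Matrix Anal. Appl. 42 (2021), 1423–1450.
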